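# ON THE MESH-INDEPENDENT COMPUTATION OF SECOND-ORDER POINTS FOR DISCRETIZED OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis and Vicente proved second-order global convergence for composite-step trust-region algorithms and applied the result to discretized optimal control problems. When the control enters nonlinearly, this convergence need not be uniform in the mesh. With exact subproblem solutions, their algorithm takes at least $\lfloor N/2\rfloor$ iterations on a scalar analytic example with $N$ nodes.

This paper determines the worst-case cost of second-order points for a class of such problems without control bounds. We assume bounded dynamics, bounded and Lipschitz second derivatives, and a uniformly invertible linearized state equation. An index $q\in[2,\infty]$ measures the smoothing of the state equation. It equals $2$ for ordinary differential equations and for the Laplacian in up to three dimensions. A composite-step algorithm finds a control with reduced gradient at most $\epsilon^2$ and reduced Hessian at least $-\epsilon$, both in the discrete $L^2$ sense, in
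$$\mathcal O\big(\min\{N,\epsilon^{-q}\}\,\epsilon^{-3}\big)$$
evaluations on uniform meshes. If the number of variables per node is unrestricted, no deterministic or randomized algorithm improves this order. For ordinary differential equations the mesh-independent cost is therefore $\Theta(\epsilon^{-5})$, compared with the classical $\Theta(\epsilon^{-3})$. Without smoothing, there is no mesh-independent bound.

**Key words.** Optimal control, trust regions, SQP methods, second-order necessary optimality conditions, mesh independence, two-norm discrepancy, lower bounds

**AMS subject classification.** 49M37, 90C30, 90C60

## 1. Introduction.

Trust-region algorithms can use negative curvature to move away from saddle points. Moré and Sorensen [17] proved this for unconstrained problems. Dennis and Vicente [7] proved it for equality constraints, allowing the quasi-normal steps and adjoint multipliers used in optimal control. It is now known that $\mathcal O(\epsilon^{-3})$ evaluations suffice to bring the smallest Hessian eigenvalue above $-\epsilon$. See Nesterov and Polyak [18] and, for equality constraints, Goyens, Eftekhari, and Boumal [11] and Dimou and O'Neill [8]. Arjevani et al. [2] showed that this order is optimal.

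A control problem is solved on finer and finer meshes, so one wants such results to hold uniformly in the mesh. Consider the problem
$$
\begin{array}{ll}
\text{minimize} & f(y,u)=\sum_{i=1}^N w_iL_i(y_i,u_i)\\[2pt]
\text{subject to} & C(y,u)=y-KF(y,u)=0.
\end{array}\tag{1.1}
$$
Node $i$ carries a state $y_i\in\mathbb R^{n_y}$, a control $u_i\in\mathbb R^{n_u}$, and a weight $w_i>0$, with $\sum_iw_i=1$. The nonlinearity acts node by node: $F(y,u)_i=F_i(y_i,u_i)$. The operator
$$(Kv)_i=\sum_l w_lk_{il}v_l,\qquad k_{il}\in\mathbb R,$$
solves the linear part of the state equation. It may be a quadrature rule or the inverse of a discrete Laplacian, for instance.

Let $y(u)$ solve the state equation and put $\varphi(u)=f(y(u),u)$. Gradients and Hessians are taken in the inner product $\langle u,v\rangle=\sum_iw_iu_i^Tv_i$. We call $u$ an *$\epsilon$-point* if
$$\|\nabla\varphi(u)\|\le\epsilon^2\qquad\text{and}\qquad\lambda_1(\nabla^2\varphi(u))\ge-\epsilon,\tag{1.2}$$
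where $\lambda_1$ denotes the smallest eigenvalue. We call $u$ a *weak $\epsilon$-point* if (1.2) holds with $\epsilon$ in place of $\epsilon^2$. The weak notion corresponds to the single tolerance used in [7].

The Hessian of $\varphi$ is uniformly Lipschitz with respect to the maximum norm of $u$. In the norm of the inner product, its Lipschitz constant can grow like $\sqrt N$ for equal weights. This is the two-norm discrepancy [21], and it turns the bound of [18] into $\mathcal O(N\epsilon^{-3})$.

The classical mesh-independence principles [1], [9], [14] concern the neighborhood of a regular solution. The recent treatment of the two-norm discrepancy in [10] is also local. The global theories in function spaces of Toint [20], Schiela [19], and Gratton, Jerad, and Toint [12] address first-order points. Gratton and Toint [13] reach second-order points with general regularization norms, but their bound contains the Euclidean Lipschitz constant of the Hessian. We know of no earlier bound for (1.2) that is independent of $N$ in the presence of the two-norm discrepancy.

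Our assumptions, stated in Section 2, are uniform bounds on the data and on $C_y^{-1}$, together with a smoothing condition: on sources supported in a set of weight $\mu$, the operators $K$ and $K^*$ have norm $\mathcal O(\mu^{1/q})$. For equal weights and unrestricted $n_y,n_u$, we prove that the worst-case number of evaluations is
$$\Theta\big(\min\{N,\epsilon^{-q}\}\,\epsilon^{-3}\big)\tag{1.3}$$
for both $\epsilon$-points and weak $\epsilon$-points. For finite $q$, the upper bound $\mathcal O(\epsilon^{-3-q})$ holds for arbitrary weights.

The gradient method reaches $\|\nabla\varphi\|\le\epsilon$ in $\mathcal O(\epsilon^{-2})$ steps for every $N$ and $q$. The cost (1.3) of weak $\epsilon$-points is thus caused by the second-order condition.

The algorithm rests on a dichotomy. Negative curvature that is spread over enough nodes gives a mesh-independent decrease. Otherwise it is confined to a set of small weight, and the nodes of that set can be treated separately without disturbing the others. Two of the ingredients have precedents. Pointwise minimization of the Hamiltonian appears in strong variation methods [16], and the smoothing step of Kelley and Sachs [15] is a related correction. Box-shaped trust regions are used for convex functions with Hessians stable in the maximum norm in [5].

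The lower bounds start from the chains of hidden directions of Carmon et al. [4], in the curvature version of [2]. The new difficulty is that one evaluation examines all nodes at once, at states that need not be feasible. We couple many chains so that they must be solved one after another.

We write $|\cdot|$ for the Euclidean norm at a node, $\|v\|=\langle v,v\rangle^{1/2}$, and $\|v\|_\infty=\max_i|v_i|$. The phrase "both norms" refers to these two norms and their operator norms. A star denotes the adjoint. For a set $E$ of nodes, $w(E)=\sum_{i\in E}w_i$, and $P_E$ sets to zero the blocks outside $E$. Finally, $x=(y,u)$ and $h=\min_iw_i$. One *evaluation* at $x$ returns the values and first two derivatives of all $L_i$ and $F_i$ at $(y_i,u_i)$.

Section 2 describes the algorithm and Section 3 proves the upper bound. Section 4 gives examples. The lower bounds are proved in Section 5. Section 6 shows the mesh dependence of the Euclidean trust region, and Section 7 collects some remarks.

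## 2. Algorithm and general assumptions.

We fix $B\ge1$ and $q\in[2,\infty]$.

**General assumptions**

**A.1** The functions $L_i$ and $F_i$ are twice continuously differentiable. Their second derivatives are bounded by $B$ and are $B$-Lipschitz. The functions $F_i$, $F_i'$, and $\nabla_yL_i$ are bounded by $B$. Moreover, $L_i\ge-B$ and $L_i(\cdot,0)\le B$.

**A.2** For every nonempty set $E$ of nodes, $KP_E$ and $K^*P_E$ are bounded by $B\,w(E)^{1/q}$ in both norms.

**A.3** At every $x$, the matrix $C_y=I-KF_y$ is nonsingular. Its inverse and the adjoint of its inverse are bounded by $B$ in both norms.

Assumption A.3 is a mesh-uniform form of condition (4.2) in [7]. For $q=\infty$, A.2 says only that $K$ and $K^*$ are bounded. The cost $L_i$ may grow quadratically in $u_i$. In Sections 2 and 3, all constants, including those in $\mathcal O(\cdot)$, depend only on $B$.

### 2.1. Decomposition of the step.

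At a point $x$, define
$$S=C_y^{-1}K,\qquad p=S^*L_y,\qquad \mathcal H_i(y_i,u_i,p_i)=L_i(y_i,u_i)+p_i^TF_i(y_i,u_i).$$
Here $L_y$ is the vector with blocks $\nabla_yL_i$, and the other derivatives of $L$, $F$, and $\mathcal H$ are also assembled node by node. If $\lambda$ is the adjoint multiplier of [7], then $p=-K^*\lambda$.

A step has the form $s^{\mathsf n}+W\bar s$, where
$$s^{\mathsf n}=(-C_y^{-1}C,\;0),\qquad W\bar s=(SF_u\bar s,\;\bar s).$$
It satisfies the linearized state equation. The reduced gradient and reduced Hessian of the Lagrangian are $g=\mathcal H_u$ and $H=D+V$, with
$$D=\mathcal H_{uu},\qquad V=\mathcal H_{uy}SF_u+F_u^TS^*\mathcal H_{yu}+F_u^TS^*\mathcal H_{yy}SF_u.\tag{2.1}$$
The matrix $D$ is block diagonal, with blocks $D_i$. At $x=(y(u),u)$ we have $g=\nabla\varphi(u)$ and $H=\nabla^2\varphi(u)$.

**Lemma 2.1.** *Let the general assumptions hold. Then $y(u)$ exists and is unique, and there is a constant $\kappa\ge1$ with the following properties.*

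*(i) In both norms, $\|y-y(u)\|\le B\|C(y,u)\|$, and $y(\cdot)$ is $\kappa$-Lipschitz.*

*(ii) The operators $SP_E$ and $S^*P_E$ are bounded by $\kappa\,w(E)^{1/q}$ in both norms. Also $\|VP_E\|\le\kappa\,w(E)^{1/q}$, $\|p\|_\infty\le\kappa$, and $\|H\|\le\kappa$.*

*(iii) $\|g(\tilde x)-g(x)\|\le\kappa\|\tilde x-x\|$ and $\|H(\tilde x)-H(x)\|\le\kappa\|\tilde x-x\|_\infty$.*

*Proof.* By A.3 and Hadamard's global inverse function theorem, $C(\cdot,u)$ is a diffeomorphism. Its inverse is $B$-Lipschitz in both norms. Since $C(y,\cdot)$ is $B^2$-Lipschitz, (i) follows.

We have $S=K+KF_yS=K+SF_yK$. Hence
$$SP_E=C_y^{-1}KP_E,\qquad S^*P_E=(I+S^*F_y^T)K^*P_E,$$
and $S^*=K^*(C_y^{-1})^*$ is bounded by $B^2$ in both norms. This bounds $SP_E$, $S^*P_E$, and $p$, and therefore the second derivatives of $\mathcal H$. The rest of (ii) follows from (2.1), because $P_E$ commutes with block diagonal matrices.

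The identities for $S$ also give $p=K^*\mathcal H_y(x,p)$ and, with tildes denoting values at $\tilde x$,
$$\tilde S-S=\tilde S(\tilde F_y-F_y)S,\qquad \tilde p-p=\tilde S^*\big(\mathcal H_y(\tilde x,p)-\mathcal H_y(x,p)\big).\tag{2.2}$$
Thus $p$ is Lipschitz in both norms, which gives the estimate for $g$. Every factor in (2.1) changes by $\mathcal O(\|\tilde x-x\|_\infty)$ in operator norm, which gives the estimate for $H$. □

### 2.2. The tangential component.

Let $M\ge\kappa$ and $\theta\in(0,\frac12]$. With the convention $\theta^\infty=0$, put
$$\mu=\max\{h,\theta^q\},\qquad\delta=\theta\sqrt\mu .$$
The model is $m(s)=\langle g,s\rangle+\frac12\langle s,Hs\rangle$. The trust region is
$$\|s\|\le\delta,\qquad\|s\|_\infty\le\theta.\tag{2.3}$$
On coarse meshes $\mu=h$, and the first constraint implies the second.

If $E$ is nonempty and $w(E)<\mu$, then $\mu=\theta^q$. Lemma 2.1 therefore gives
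$$\|VP_E\|\le M\theta\qquad\text{whenever } w(E)<\mu\text{ or }w(E)\le\theta^q.\tag{2.4}$$

**Algorithm 2.1 (Tangential component).**

1. Let $E_1=\{i:\ w_i\le\theta^q,\ \lambda_1(D_i)<-2M\theta\}$. If $w(E_1)<\mu$, go to Step 2. Otherwise choose $E'\subset E_1$ with $\mu/2\le w(E')\le\mu$. For $i\in E'$, let $s_i$ be an eigenvector of $D_i$ for $\lambda_1(D_i)$, of length $\theta$. Set the other blocks to zero. Return $\pm s$, with the sign that makes the linear term of $m$ nonpositive.

2. Among the vectors $v$ with $\|v\|=1$ that vanish on $E_1$, either find one with $\langle v,Hv\rangle\le-5M\theta$, or establish that all satisfy $\langle v,Hv\rangle\ge-6M\theta$. In the second case, go to Step 3. In the first, obtain $\tilde v$ by setting to zero the blocks with $|v_i|>\mu^{-1/2}$. Return $\pm\delta\tilde v$, with the sign chosen as in Step 1.

3. Let $\Pi$ project each block onto the ball of radius $\theta$. Follow the polygon with vertices
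$$s^0=0,\qquad s^{t+1}=\Pi\Big(s^t-\tfrac1{2M}(g+Hs^t)\Big).$$
If a vertex with $\|s^{t+1}-s^t\|<\theta\delta$ is met before arc length $\delta/2$, return $s^t$ and call it *terminal*. In that case set $E_2=\{i:|s_i^{t+1}|=\theta\}$ and $E=E_1\cup E_2$. Otherwise return the point at arc length $\delta/2$.

Step 2 is an approximate eigenvalue computation, and Step 3 takes at most $1+1/(2\theta)$ products with $H$. No global minimization over (2.3) is required.

**Lemma 2.2.** *Let the general assumptions hold. The vector $s$ returned by Algorithm 2.1 satisfies (2.3). If it is not terminal, then*
$$m(s)\le-\tfrac14M\theta\delta^2.\tag{2.5}$$
*If it is terminal, then either $E$ is empty or $w(E)<2\theta^q$, and*
$$\|P_{E^c}(g+Hs)\|\le2M\theta\delta,\qquad P_{E^c}HP_{E^c}\succeq-6M\theta I.\tag{2.6}$$

*Proof.* Suppose Step 1 returns. Then $E_1$ is nonempty, so $\mu=\theta^q$. All weights in $E_1$ are at most $\mu$, so $E'$ exists. We have $\delta^2/2\le\|s\|^2\le\delta^2$, and (2.4) gives $\langle s,Hs\rangle\le-M\theta\|s\|^2$. Hence (2.3) and (2.5) hold.

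Suppose Step 2 returns. Then (2.3) holds by construction. The vector $v'=v-\tilde v$ is supported on a set of weight less than $\mu$. Any node of this set has $w_i<\theta^q$ and lies outside $E_1$, so $D_i\succeq-2M\theta I$ there. By (2.4),
$$\langle v,Hv\rangle-\langle\tilde v,H\tilde v\rangle=\langle v',Dv'\rangle+\langle v+\tilde v,Vv'\rangle\ge-4M\theta .$$
Thus $\langle\tilde v,H\tilde v\rangle\le-M\theta$, and (2.5) follows.

In Step 3, the returned point lies in the box and has norm at most $\delta/2$. An edge $d=s^{t+1}-s^t$ satisfies $\langle g+Hs^t,d\rangle\le-2M\|d\|^2$, by the projection inequality. Since $\|H\|\le M$,
$$m(s^t+\tau d)\le m(s^t)-\tau M\|d\|^2,\qquad0\le\tau\le1.$$
Along edges of length at least $\theta\delta$, the model therefore decreases by at least $M\theta\delta$ times the length traversed. This proves (2.5) for a nonterminal return.

For a terminal return, $\|s^{t+1}\|<\delta/2+\theta\delta\le\delta$, so $w(E_2)<\mu$. Also $w(E_1)<\mu$, which proves the claim about $w(E)$. Outside $E_2$ the projection is inactive, so $(g+Hs^t)_i=-2Md_i$ there. This gives the first part of (2.6). The second part was established in Step 2. □

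### 2.3. The trust-region algorithm.

We use the following consequence of [18, Theorem 1]. Suppose a function on a Euclidean space has a $\Gamma$-Lipschitz Hessian, and its initial value exceeds its infimum by at most $\Gamma$. Then the cubically regularized Newton method finds a point with gradient norm at most $\theta^2$ and Hessian at least $-\theta I$ in at most $c(\Gamma)\theta^{-3}$ evaluations, in any dimension.

**Algorithm 2.2 (Composite steps with a final nodal correction).**

1. Set $u_0=0$. Starting from $y=0$, take damped quasi-normal steps $\varsigma s^{\mathsf n}$, with $\varsigma=\min\{1,(B^4\|C\|_\infty)^{-1}\}$, until $\|C\|_\infty\le\theta\delta$. Call the result $x_0$.

2. For $k=0,1,\dots$, compute $\bar s_k$ by Algorithm 2.1 at $x_k$ and set
$$x_{k+1}=x_k+s_k^{\mathsf n}+W_k\bar s_k.$$
If $\bar s_k$ is terminal, go to Step 3 with $x=(y,u)=x_{k+1}$, $p=p(x)$, and the set $E$.

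3. For all $i\in E$ simultaneously, apply the method of [18] to $\mathcal H_i(y_i,\cdot,p_i)$, starting from $0$. Obtain $\hat u_i$ with
$$|\nabla_u\mathcal H_i(y_i,\hat u_i,p_i)|\le\theta^2,\qquad\nabla^2_{uu}\mathcal H_i(y_i,\hat u_i,p_i)\succeq-\theta I.\tag{2.7}$$
Set $\hat u_i=u_i$ for $i\notin E$, and return $\hat u$.

Each iteration of Step 2 uses one evaluation. The parameters $M$ and $\theta$ are chosen in the next section.

## 3. Global convergence.

We first show that the iterates stay close enough to feasibility for $\varphi$ to measure progress.

**Lemma 3.1.** *Let the general assumptions hold. There are constants $\kappa_1,\kappa_2$, independent of $M$, such that if $\kappa_1\theta\le1$, then all iterates satisfy*
$$\|C_k\|_\infty\le\kappa_1\theta^2,\qquad\|C_k\|\le\kappa_1\theta\delta,\tag{3.1}$$
*and every iteration of Step 2 satisfies*
$$\varphi(u_{k+1})\le\varphi(u_k)+m_k(\bar s_k)+\kappa_2\theta\delta^2,\tag{3.2}$$
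$$\|g_{k+1}-g_k-H_k\bar s_k\|\le\kappa_2\theta\delta,\qquad\|H_{k+1}-H_k\|\le\kappa_2\theta.\tag{3.3}$$

*Proof.* Let $\kappa_1=5B^8$. Step 1 gives (3.1) for $k=0$. If (3.1) holds at $k$, then $\|C_k\|_\infty\le\theta$ and $\|C_k\|\le\delta$. The step $s_k=x_{k+1}-x_k$ then satisfies $\|s_k\|_\infty\le3B^3\theta$ and $\|s_k\|\le3B^3\delta$.

Since $s_k$ solves the linearized state equation, $C_{k+1}=Kr$ with $|r_i|\le\frac B2|(s_k)_i|^2$. Therefore
$$\|C_{k+1}\|_\infty\le\tfrac12B^2\|s_k\|_\infty^2,\qquad\|C_{k+1}\|\le\tfrac12B^2\|s_k\|_\infty\|s_k\|,$$
and (3.1) holds at $k+1$.

By (3.1) and Lemma 2.1, $\|g_k-\nabla\varphi(u_k)\|=\mathcal O(\theta\delta)$, and likewise at $k+1$. Moreover, both $H_k$ and $H_{k+1}$ are within $\mathcal O(\theta)$ of $\nabla^2\varphi(u)$ for every $u$ between $u_k$ and $u_{k+1}$. Taylor's theorem and $\|\bar s_k\|\le\delta$ give (3.2) and (3.3). □

From now on, $M=\max\{\kappa,4\kappa_2+4\}$.

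Step 3 may change the controls in $E$ by an arbitrarily large amount, so Lemma 2.1(iii) gives no useful estimate for it. The next lemma uses the small weight of $E$ instead.

**Lemma 3.2.** *Let the general assumptions hold and let $\kappa_1\theta\le1$. There is a constant $\kappa_3\ge\kappa_1$ such that*
$$\|\nabla\varphi(\hat u)\|\le\kappa_3\theta^2,\qquad\lambda_1(\nabla^2\varphi(\hat u))\ge-\kappa_3\theta.$$

*Proof.* Symbols without hats refer to the point $x$ of Step 3, and symbols with hats to $\hat x=(y(\hat u),\hat u)$. By (2.6), (3.3), and $\delta\le\theta$,
$$\|P_{E^c}g\|=\mathcal O(\theta^2),\qquad P_{E^c}HP_{E^c}\succeq-\mathcal O(\theta)I.\tag{3.4}$$

Call a vector *negligible* if it is $\mathcal O(\theta)$ in $\|\cdot\|_\infty$ and $\mathcal O(\theta^2)$ in $\|\cdot\|$. If $E$ is nonempty, then $w(E)^{1/q}\le2\theta$ and, since $q\ge2$, also $w(E)^{1/2}\le2\theta$. Hence $Kr$ and $\hat S^*r$ are negligible whenever $r$ is supported in $E$ and $\|r\|_\infty=\mathcal O(1)$.

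We first compare states. We have
$$C(y,\hat u)=C(y,u)-K\big(F(y,\hat u)-F(y,u)\big).$$
The vector in parentheses is bounded and supported in $E$. By (3.1), $C(y,\hat u)$ is negligible, and by Lemma 2.1(i) so is $\hat y-y$.

By (2.2),
$$\hat p-p=\hat S^*\big(\mathcal H_y(\hat y,\hat u,p)-\mathcal H_y(y,\hat u,p)\big)+\hat S^*\big(\mathcal H_y(y,\hat u,p)-\mathcal H_y(y,u,p)\big).$$
The first difference is negligible. The second is bounded and supported in $E$. Thus $\hat p-p$ is negligible.

It follows that $\hat g$ is within $\mathcal O(\theta^2)$ of $\mathcal H_u(y,\hat u,p)$ in $\|\cdot\|$. The latter vector equals $g$ outside $E$ and is bounded by (2.7) on $E$. This proves the gradient estimate.

In the same way, $\hat D$ is within $\mathcal O(\theta)$ of $D'=\mathcal H_{uu}(y,\hat u,p)$. The matrix $D'$ agrees with $D$ outside $E$, and its blocks on $E$ are at least $-\theta I$.

It remains to compare $\hat V$ with $V$. Each of the block diagonal matrices $F_y$, $F_u$, $\mathcal H_{uy}$, and $\mathcal H_{yy}$ changes by $\mathcal O(\theta)$ outside $E$ and by $\mathcal O(1)$ on $E$. By Lemma 2.1(ii) and taking adjoints, multiplying any of $S,S^*,\hat S,\hat S^*$ by $P_E$ on either side gives an operator that is $\mathcal O(\theta)$ in $\|\cdot\|$. Hence (2.2) gives $\|\hat S-S\|=\mathcal O(\theta)$.

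Every block diagonal factor of $V$ in (2.1) is adjacent to $S$ or $S^*$. Replacing the factors one at a time therefore gives $\|\hat V-V\|=\mathcal O(\theta)$. Since also $\|V-P_{E^c}VP_{E^c}\|=\mathcal O(\theta)$, we obtain
$$\big\|\hat H-\big(P_{E^c}HP_{E^c}+P_ED'P_E\big)\big\|=\mathcal O(\theta).$$
The eigenvalue estimate follows from (3.4) and (2.7). □

We can now state the upper bound.

**Theorem 3.1.** *Let the general assumptions hold, let $0<\epsilon\le1$, and set $\theta=\epsilon/\kappa_3$. Algorithm 2.2 returns an $\epsilon$-point after at most*
$$\kappa_4\min\{h^{-1},\theta^{-q}\}\,\theta^{-3}$$
*evaluations, where $\kappa_4$ depends only on $B$. For fixed $B$ and $q$, this is $\mathcal O(\min\{h^{-1},\epsilon^{-q}\}\epsilon^{-3})$, independently of $n_y$ and $n_u$. For $q=\infty$ the minimum is read as $h^{-1}$.*

*Proof.* In Step 1, a residual $r=\|C\|_\infty$ is replaced by at most $(1-\varsigma)r+\frac12B^4\varsigma^2r^2$. It thus decreases by at least $1/(2B^4)$ or is at least halved. Initially $r\le B^2$, so Step 1 takes $\mathcal O(\log(1/(\theta\delta)))$ evaluations.

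By (2.5), (3.2), and the choice of $M$, every nonterminal iteration decreases $\varphi$ by at least $\theta\delta^2=\mu\theta^3$. Since $\varphi(0)\le B$ and $\varphi\ge-B$, there are at most $2B/(\mu\theta^3)$ such iterations.

By A.1 and $\|p\|_\infty\le\kappa$, the result of [18] applies in Step 3 with $\Gamma=2B(1+\kappa)$. One evaluation serves all nodes, so this step takes $\mathcal O(\theta^{-3})$ evaluations. The total is $\mathcal O(\mu^{-1}\theta^{-3})$, and Lemma 3.2 shows that $\hat u$ is an $\epsilon$-point. □

## 4. Examples.

### 4.1. Ordinary differential equations and elliptic equations.

Suppose that $\sum_lw_lk_{il}^2\le B^2$ and $\sum_lw_lk_{li}^2\le B^2$ for all $i$. Then A.2 holds with $q=2$. The bound in the maximum norm is the Cauchy–Schwarz inequality, and the other bound follows from the Hilbert–Schmidt norm.

Euler's method for $y'=F(t,y,u)$, $y(0)=0$, corresponds to equal weights and
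$$k_{il}=1\quad(l<i),\qquad k_{il}=0\quad(l\ge i).\tag{4.1}$$
So $q=2$. The powers $(KF_y)^j$ and their adjoints are bounded by $B^j/j!$ in both norms. Hence A.1 implies A.3, with constant $e^B$.

Next let $K$ be the inverse of the standard finite difference Dirichlet Laplacian on the unit cube in dimension $\nu\le3$. Its eigenvalues are indexed by vectors $\alpha$ of positive integers and are at most $(4|\alpha|^2)^{-1}$. Its normalized eigenvectors are bounded by $2^{\nu/2}$. Therefore
$$\sum_lw_lk_{il}^2\le2^\nu\sum_\alpha(4|\alpha|^2)^{-2}<\infty$$
uniformly in the mesh, and again $q=2$. If $n_y=1$ and $F_y\le0$, the discrete maximum principle gives $0\le S\le K$ entrywise. Then A.3 follows from $C_y^{-1}=I+SF_y$.

### 4.2. Equations with weaker smoothing.

**Lemma 4.1.** *Let $2<q<\infty$. If the bounds of A.2 hold in the maximum norm, then A.2 holds with a constant depending only on $B$ and $q$.*

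*Proof.* Let $q'=q/(q-1)<2$. By the hypothesis, the entries exceeding $t$ in absolute value in any row or column of $(k_{il})$ occupy weight at most $(B/t)^{q'}$. Split the kernel at $t=B\,w(E)^{-1/q'}$.

The large entries have weighted absolute row and column sums at most $B\,w(E)^{1/q}$. By Schur's test, this number bounds the operator they define. The small entries, restricted to the columns in $E$, have squared Hilbert–Schmidt norm at most
$$w(E)\int_0^t2s\,(B/s)^{q'}ds=\frac{2B^2}{2-q'}\,w(E)^{2/q}.$$
The same argument applies to $K^*$. □

With equal weights, the lemma applies to the fractional integrator
$$k_{il}=\big((i-l)h\big)^{1/q-1}\quad(l<i),\qquad k_{il}=0\quad(l\ge i),\tag{4.2}$$
because $h\sum_{r=1}^n(rh)^{1/q-1}\le q(nh)^{1/q}$.

Finally, the discrete-time system $y_{i+1}=F_i(y_i,u_i)$, $y_1=0$, corresponds to the shift
$$(Kv)_1=0,\qquad(Kv)_{i+1}=v_i.\tag{4.3}$$
With equal weights, it satisfies A.2 with $q=\infty$.

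## 5. Lower bounds.

In this section $w_i=h=1/N$. An algorithm knows $K$ and the dimensions. It may be randomized, may evaluate at arbitrary points, and may receive derivatives of all orders.

We say that a task *requires $X$ evaluations* on a family of problems if every algorithm using fewer than $X$ evaluations succeeds with probability at most $1/4$ on some member. In the families below, $F$ is independent of $y$. Thus $C_y=I$ and A.3 holds.

### 5.1. Chains of hidden directions.

Fix the following $C^\infty$ functions.

- $\psi\ge0$ is even, vanishes on $[-\frac12,\frac12]$, is convex on $[-1,1]$, is at least $1$ for $|t|\ge1$, and is constant for $|t|\ge2$.
- $\Lambda\ge0$ equals $t^2/2$ on $[-1,1]$ and is constant for $|t|\ge2$.
- $\rho(v)=\chi(|v|)v$, where $0\le\chi\le1$, $\chi=1$ on $[0,2]$, and $\chi=0$ on $[3,\infty)$.

Then $|\rho|\le3$, and each derivative of $\rho$ is bounded independently of the dimension.

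Let $4\epsilon\le\theta\le1$, $T=\lceil\theta^{-3}\rceil$, and $R\ge1$. Let $I_1,\dots,I_J$ be disjoint nonempty sets of nodes, which we call *groups*.

The state at a node has $J$ blocks, each in $\mathbb R^d\times\mathbb R^d$. Choose unit vectors $b_j^1$ and $b_j^2$ in the two factors of block $j$, and put
$$a_j(y)=(a_j^1,a_j^2)=\big(\rho(y)^Tb_j^1,\ \rho(y)^Tb_j^2\big).$$

The control at a node is $(v,t,z)$. Here $v$ has the dimension of the state, $t\in\mathbb R$, and $z=(z_1,\dots,z_{2T})\in(\mathbb R^d)^{2T}$. Choose unit vectors $e_{j,r}\in\mathbb R^d$, and define
$$\xi_{j,r}=\frac R\theta\,\rho(z_r/R)^Te_{j,r},\qquad G_{j,r}=\psi(\xi_{j,r}),\qquad1\le r\le2T.$$
The entry gates are $G_{1,0}=1$ and $G_{j+1,0}=\psi(a_j^1/\theta)+\psi(a_j^2/\theta)$. The chain of group $j$ and its output are
$$\Phi_j(y,z)=\frac\theta8|z|^2-\theta^3\sum_{r=1}^{2T}G_{j,r-1}\Lambda(\xi_{j,r}),\qquad o_j(z)=\theta^3\sum_{r=T+1}^{2T}G_{j,r}.$$

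Including the factor $\theta^3$, each summand has derivatives of order $n\le3$ bounded by an absolute constant times $\theta^{3-n}$. Each $z_r$ occurs in at most two summands of each sum, and $T\theta^3\le2$. So there is an absolute constant $C_0\ge1$ that bounds all of the following:

- $o_j$ and $\Phi_j-\theta|z|^2/8$, together with their first three derivatives;
- $\theta^{-1}\|\nabla^2\Phi_j\|$ and $\theta^{-1}\|\nabla^2o_j\|$;
- $\theta^{-2}|\nabla_y\Phi_j|$, $\theta^{-2}|\nabla_{z_r}o_j|$, and $\|\rho'\|$.

We set $R=4(\sqrt N+2C_0)/\theta$. In both constructions below, the $z$-component of $\nabla\varphi$ at a group node is within $2C_0$ of $\theta z/4$. Since $|\nabla\varphi_i|\le\sqrt N\|\nabla\varphi\|$,
$$\|\nabla\varphi\|\le1\quad\text{implies}\quad|z|\le R\ \text{ at every group node}.\tag{5.1}$$

A node of $I_j$ is *finished* if $|\xi_{j,r}|\ge1$ for all $r$. At a finished node, $o_j\ge1$.

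**Lemma 5.1.** *Suppose a node of $I_j$ has $|z|\le R$ and $G_{j,0}\ge1$, and is not finished. Let $r$ be the first index with $|\xi_{j,r}|<1$. Then the second derivative of $\Phi_j$ in $z_r$ along $e_{j,r}$ is at most $-3\theta/4$.*

*Proof.* This derivative equals
$$\theta\Big(\tfrac14-G_{j,r-1}\Lambda''(\xi_{j,r})-\psi''(\xi_{j,r})\Lambda(\xi_{j,r+1})\Big),$$
with the last term absent if $r=2T$. Here $G_{j,r-1}\ge1$, $\Lambda''(\xi_{j,r})=1$, $\psi''(\xi_{j,r})\ge0$, and $\Lambda\ge0$. □

The next lemma adapts the argument for randomized algorithms in [4].

**Lemma 5.2.** *Draw all $e_{j,r}$, $b_j^1$, and $b_j^2$ independently and uniformly from their unit spheres. Suppose the data depend on these vectors only through the functions $\Phi_j$, $o_jb_j^1$, and $o_jb_j^2$, and that*
$$d\ge72R^2\theta^{-2}\log(32NJ^2T^2).$$
*Then an algorithm with fewer than $JT$ evaluations returns a control having a finished node in $I_J$ with probability at most $1/4$.*

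*Proof.* Give $e_{j,r}$ the level $(j-1)T+\min\{r,T\}$, and give $b_j^1,b_j^2$ the level $jT$. Say that a nodal point *misses* $e_{j,r}$ if $|\xi_{j,r}|<\frac12$, and misses $b_j^n$ if $|a_j^n|<\theta/2$.

For $\ell\ge1$, define the data of level $\ell$ by deleting all terms that involve a vector of level greater than $\ell$. Each deleted term contains a gate built from vectors of level at least $\ell$. Near a point that misses all such vectors, the true data and the data of level $\ell$ therefore agree.

Run the algorithm with its $\ell$th evaluation answered by the data of level $\ell$. Add idle evaluations if needed, and regard the output as query number $JT$. In this run, query $\ell$ is independent of all vectors of level at least $\ell$.

For a uniform unit vector $e\in\mathbb R^d$ and fixed $a\ne0$, the probability that $|a^Te|\ge\tau|a|$ is at most $2\exp(-d\tau^2/2)$; see [3]. We apply this with $\tau=\theta/(6R)$ to $JT$ queries, $N$ nodes, and at most $4JT$ vectors. With probability at least $3/4$, every query $\ell$ misses, at every node, all vectors of level at least $\ell$.

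On this event, induction on $\ell$ shows that the modified run is the true run. Its output misses $e_{J,T}$, so no node of $I_J$ is finished. □

It remains to couple the groups so that every second-order point has all of them finished.

### 5.2. Coupling through the state.

**Theorem 5.1.** *Let $K$ have a nonnegative kernel, and let $K$ and $K^*$ be bounded by $B\ge1$ in both norms. Let $\epsilon\le1/(16\sqrt{C_0})$. Suppose that there are disjoint nonempty sets $I_1,\dots,I_J$ with*
$$h\sum_{l\in I_j}k_{il}\ge4C_0B\epsilon\qquad\text{for all }i\in I_{j+1},\ j<J.\tag{5.2}$$
*Then finding $u$ with $\|\nabla\varphi(u)\|\le1$ and $\lambda_1(\nabla^2\varphi(u))\ge-\epsilon$ requires $J(4\epsilon)^{-3}$ evaluations on a family with this operator $K$. The family satisfies A.1 with an absolute constant, and $n_y,n_u$ are polynomial in $N$ and $1/\epsilon$.*

*Proof.* Let $\theta=4\epsilon$. For $i\in I_j$, set
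$$L_i=\Phi_j,\qquad F_i=\frac{o_j\,b_j^1}{C_0B}.$$
All other data are zero. Then $\|y(u)\|_\infty\le1$ and $\|p\|_\infty\le BC_0\theta^2$. The adjoint term in each block of the gradient is at most $C_0$, so (5.1) holds.

Let $u$ satisfy the two conditions of the theorem. Suppose that some node of $I_j$ has $G_{j,0}\ge1$ and is not finished. Let $s$ be the direction of Lemma 5.1, supported at this node and scaled so that $\|s\|=1$. Then
$$\langle s,Ds\rangle\le-\tfrac34\theta+C_0\theta^3,\qquad\|KF_us\|\le\theta^2.$$
By (2.1), $|\langle s,Vs\rangle|\le3C_0\theta^3$. Since $C_0\theta^2\le1/16$, we get $\langle s,Hs\rangle\le-\theta/2<-\epsilon$, a contradiction.

Hence all nodes of $I_1$ are finished. If all nodes of $I_j$ are finished, then (5.2) gives $a_j^1(y_i)\ge\theta$ on $I_{j+1}$, so all nodes of $I_{j+1}$ are finished. By induction $I_J$ is finished, and Lemma 5.2 applies. □

### 5.3. Coupling through the reduced Hessian.

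For the Euler kernel, (5.2) allows only $\mathcal O(1/\epsilon)$ groups. We now reach order $\epsilon^{-2}$. A group of weight $\epsilon^2$ changes the state by only $\mathcal O(\epsilon^2)$, but its off-diagonal block in the reduced Hessian can have order $\epsilon$. We use this block to force a large set of nodes to open the next gate.

We need the kernel to be nearly constant somewhere. Assume that there are disjoint sets $I_0$ and $I$, each of weight at least $\beta>0$, and a number $\bar k$ with $|\bar k|\ge\beta$, such that
$$|k_{il}/\bar k-1|\le\vartheta\quad(i\in I,\ l\in I_0),\qquad\vartheta\le\frac1{1728\,C_0^3}.\tag{5.3}$$

The kernel (4.1) satisfies this for $N\ge2$, with $\beta=1/3$ and $\vartheta=0$. More generally, (5.3) holds with a fixed $\beta$ on all fine enough uniform grids if the kernels converge uniformly, near one pair of distinct interior points, to a continuous function that is nonzero there. This is the classical behavior of finite difference Green's functions [6].

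**Theorem 5.2.** *Let $K$ satisfy (5.3). There are positive constants $c_\beta$ and $\epsilon_\beta$, depending only on $\beta$, such that for $\epsilon\le\epsilon_\beta$, finding an $\epsilon$-point requires*
$$c_\beta\min\{N,\epsilon^{-2}\}\,\epsilon^{-3}$$
*evaluations on a family with this operator $K$. If $\vartheta=0$, the same holds for weak $\epsilon$-points. The family satisfies A.1 with a constant depending only on $\beta$, and $n_y,n_u$ are polynomial in $N$ and $1/\epsilon$.*

*Proof.* Put
$$\theta=\frac{4\epsilon}{\sqrt\beta},\qquad C_1=\frac{1000\,C_0^2}{\sqrt\beta},\qquad\sigma=C_1\theta,\qquad\mu=h\lceil\sigma^2N\rceil,$$
$$c=\frac{\sigma}{16C_0\sqrt\mu},\qquad J=\max\Big\{1,\Big\lfloor\frac1{C_0^2C_1^2\mu}\Big\rfloor\Big\}.$$
Take $\epsilon_\beta$ so small that $\sigma^2\le\beta$. Then $I$ contains $J$ disjoint groups of weight $\mu$, and $\theta^2\le c\le1/(16C_0)$. Since $\mu\le\sigma^2+h$, the product $JT$ is at least the asserted bound for a suitable $c_\beta$.

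Define
$$
\begin{aligned}
&L_l=\tfrac\theta2|v|^2,&&F_l=\rho(v)/(3\bar k),&&l\in I_0,\\
&L_i=\Phi_j+c\,o_j\,\big(a_j^1\cos t+a_j^2\sin t\big),\quad&&F_i=0,&&i\in I_j.
\end{aligned}
$$
All other data are zero. Assumption A.1, the implication (5.1), and the hypothesis of Lemma 5.2 on the data follow from Section 5.1.

With $\omega_{il}=k_{il}/(3\bar k)$, the states in $I$ are
$$y_i=h\sum_{l\in I_0}\omega_{il}\,\rho(v_l),\qquad\tfrac16\le\omega_{il}\le\tfrac12,\qquad|\omega_{il}-\omega_{i'l}|\le\vartheta\quad(i,i'\in I).\tag{5.4}$$
In particular $|y_i|\le3/2$, so $\rho$ is the identity near these states.

Let $u$ be a point of the required kind and put $\gamma=\|\nabla\varphi(u)\|$. In both cases of the theorem, $\gamma\le\epsilon$ and $\vartheta\gamma\le\epsilon^2$.

Changing $z$ does not change the state. The second term of $L_i$ adds at most $3cC_0\theta\le\theta/4$ to the derivative in Lemma 5.1. Since $-\theta/2<-\epsilon$, every group node whose entry gate is at least $1$ is finished. In particular, $I_1$ is finished.

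By Lemma 5.2, it suffices to prove the following claim: if $j<J$ and $I_j$ is finished, then $G_{j+1,0}\ge1$ throughout $I_{j+1}$. Here $J\ge2$, so $J\mu\le(C_0C_1)^{-2}$. Write $\alpha=w(I_0)$.

*Step 1: most of $I_0$ lies in the linear range of $\rho$.* The $v$-component of the gradient at $l\in I_0$ is
$$g_l=\theta v_l+\rho'(v_l)^T\pi_l,\qquad\pi_l=h\sum_{i\in I}\omega_{il}\nabla_yL_i.$$
Block $n$ of $\pi_l$ receives contributions only from $I_n$ and $I_{n+1}$. Its norm is at most $\frac\mu2(cC_0+C_0\theta^2)\le C_0c\mu$. Therefore
$$|\rho'(v_l)^T\pi_l|\le C_0^2c\mu\sqrt J=\tfrac1{16}C_0\sigma\sqrt{J\mu}\le\theta/2.$$
Let $I_0'=\{l\in I_0:|v_l|\le1\}$. On $I_0\setminus I_0'$ we have $|g_l|\ge\theta/2$, so this set has weight at most $4\gamma^2/\theta^2\le\beta/4$. Hence $w(I_0')\ge\alpha/2$.

*Step 2: one closed gate makes $a_j$ small throughout $I$.* On $I_0'$, block $j$ of $\rho(v_l)=v_l$ has norm at most $(|g_l|+C_0c\mu)/\theta$. On $I_0\setminus I_0'$, its norm is at most $3\le6|g_l|/\theta$. By (5.4), for $i,i'\in I$,
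$$|a_j(y_i)-a_j(y_{i'})|\le\frac\vartheta\theta\,(6\gamma+\alpha C_0c\mu)\le\theta+\frac{\vartheta\alpha C_0c\mu}\theta .$$
Suppose the claim fails at some $i'\in I_{j+1}$. Then both components of $a_j(y_{i'})$ are less than $\theta$ in absolute value. Thus
$$|a_j(y_i)|\le\bar a:=3\theta+\vartheta\alpha C_0c\mu/\theta\qquad\text{for all }i\in I.\tag{5.5}$$

*Step 3: (5.5) contradicts the second-order condition.* Since $\sin^2+\cos^2=1$, one of the choices
$$(\tau_i,b)=(-\sin t_i,\ b_j^1)\qquad\text{or}\qquad(\tau_i,b)=(\cos t_i,\ b_j^2)$$
gives $Z:=h\sum_{i\in I_j}\tau_i^2\ge\mu/2$.

For $\eta>0$, let $s$ change $v_l$ by $b$ for $l\in I_0'$, and change $t_i$ by $-\eta\tau_i$ for $i\in I_j$. Then $\|s\|^2\le\alpha+\eta^2Z$. Near $u$, the states in $I$ move linearly along $s$, with velocities $\zeta_ib$, where $\alpha/12\le\zeta_i\le\alpha/2$.

There are four contributions to $\langle s,\nabla^2\varphi(u)s\rangle$.

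- The costs on $I_0$ contribute at most $\theta\alpha$.
- The entry gates on $I_{j+1}$ contribute at most $C_0\theta\alpha$.
- The second derivatives in $t$ on $I_j$ contribute at most $\eta^2ZcC_0\bar a$.
- The mixed derivatives in $t$ and $y$ on $I_j$ contribute $-2\eta c\,h\sum_{i\in I_j}o_j\tau_i^2\zeta_i$. This is at most $-\eta Zc\alpha/6$, because $I_j$ is finished.

Using $\epsilon\le\theta$, we obtain for every $\eta>0$
$$0\le\langle s,\nabla^2\varphi(u)s\rangle+\epsilon\|s\|^2\le3C_0\theta\alpha-\tfrac16\eta Zc\alpha+\eta^2Z(cC_0\bar a+\theta).$$
The discriminant of this quadratic is therefore nonpositive. Together with $Z\ge\mu/2$ and (5.5), this gives
$$c^2\mu\alpha\le864\,C_0\theta\,(cC_0\bar a+\theta)\le1728\,C_0\theta^2+864\,C_0^3\vartheta\,c^2\mu\alpha .$$
By (5.3), $c^2\mu\alpha\le3456\,C_0\theta^2$. On the other hand,
$$c^2\mu\alpha=\frac{\sigma^2\alpha}{256\,C_0^2}\ge\frac{10^6}{256}\,C_0^2\theta^2>3456\,C_0\theta^2.$$
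This contradiction proves the claim and the theorem. □

We now combine the bounds.

**Theorem 5.3.** *For every $q\in[2,\infty]$ there are constants $B_q$ and $\epsilon_q\in(0,1)$ with the following property. Let $B\ge B_q$, $\epsilon\le\epsilon_q$, and $N\ge2$. Consider the problems (1.1) with $N$ equal weights and unrestricted $n_y,n_u$ that satisfy the general assumptions. The worst-case number of evaluations needed to find an $\epsilon$-point is*
$$\Theta\big(\min\{N,\epsilon^{-q}\}\,\epsilon^{-3}\big),$$
*with constants depending only on $B$ and $q$. This holds for deterministic and for randomized algorithms, and also for weak $\epsilon$-points.*

*Proof.* Theorem 3.1 gives the upper bound. It suffices to prove the lower bound for weak $\epsilon$-points.

For $q=2$, apply Theorem 5.2 to the Euler kernel (4.1).

For $2<q<\infty$, use the kernel (4.2), and let $B'\ge1$ be its constant in A.2. Take consecutive groups of $n=\lceil(8C_0B'\epsilon)^qN\rceil$ nodes. For $i\in I_{j+1}$,
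$$h\sum_{l\in I_j}k_{il}\ge nh\,(2nh)^{1/q-1}\ge\tfrac12(nh)^{1/q}\ge4C_0B'\epsilon .$$
For small $\epsilon$, Theorem 5.1 applies with $J=\lfloor N/n\rfloor\ge N/(2n)$. This is at least a constant times $\min\{N,\epsilon^{-q}\}$.

For $q=\infty$, apply Theorem 5.1 to the shift (4.3), with $I_j=\{j\}$ and $J=N$. □

## 6. The Euclidean trust region and the hard case.

The mesh dependence of the usual subproblem appears already with one state and one control. Consider the Euler discretization (4.1) of
$$\text{minimize}\ \int_0^1\arctan y\,dt\qquad\text{subject to}\quad y'=\cos u,\quad y(0)=0.\tag{6.1}$$
It satisfies the general assumptions with $q=2$ and an absolute constant $B$. Algorithm 2.2 therefore finds an $\epsilon$-point in $\mathcal O(\epsilon^{-5})$ evaluations on every mesh.

**Theorem 6.1.** *Apply Algorithm 2.1 of [7] to the discretization of (6.1), with exact Hessians, adjoint multipliers, and quasi-normal components that change only the state. Suppose that the tangential subproblems, with constraint $\|W_k\bar s\|\le\delta_k$ or $\|\bar s\|\le\delta_k$, are solved exactly. If the initial control vanishes at the nodes $i\le N/2$, then for any choice of radii*
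$$\lambda_1(\nabla^2\varphi(u_k))\le-\tfrac14\qquad\text{for all }k<\lfloor N/2\rfloor.$$

*Proof.* At every $x$, the numbers $p_i=h\sum_{l>i}(1+y_l^2)^{-1}$ are distinct. Suppose $u_i=0$. Then $F_u$ vanishes at node $i$, and $\mathcal H_{uy}=0$ everywhere. Hence component $i$ of the gradient of the tangential model is zero. Row $i$ of $H$ is $-p_i$ times the $i$th unit row, and row $i$ of $W^*W$ is the $i$th unit row.

If $\gamma_k$ is the multiplier of the trust-region constraint, the optimality conditions give $(\gamma_k-p_i)\bar s_i=0$. At most one vanishing control can therefore change in an iteration.

For $k<\lfloor N/2\rfloor$, some node $i\le N/2$ still has zero control. At the exact state, $|y_l|\le1$ for all $l$, so $p_i\ge1/4$. Finally, $-p_i$ is an eigenvalue of $\nabla^2\varphi(u_k)$. □

A vanishing control changes here only in the hard case of the subproblem, along an eigenvector supported at one node. Step 1 of our Algorithm 2.1 moves a set of such nodes whose weight does not shrink with the mesh.

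## 7. Concluding remarks.

Theorem 3.1 shows that, under the general assumptions with finite $q$, quasi-normal steps and adjoint multipliers support second-order convergence with a mesh-independent bound. Theorem 5.3 shows that the bound is optimal in both $N$ and $\epsilon$. For $q=2$, Theorem 5.2 gives optimality for $\epsilon$-points for each individual operator satisfying (5.3), however smooth its kernel.

The results have several restrictions. The algorithm uses the constant $B$, and we count evaluations rather than arithmetic operations. The dynamics are bounded, and there are no control bounds or additional state constraints. The lower bounds use data that vary with the node, and dimensions $n_y,n_u$ that grow with $N$ and $1/\epsilon$. We have not determined the optimal order for a fixed number of variables per node, or for data that are smooth in time or space.
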